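# Limits of Arithmetic Hash Functions for Similarity Estimation and Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature hashing (FH), one permutation hashing (OPH) and locality-sensitive hashing (LSH) all need a concrete hash function. Dahlgaard, Knudsen and Thorup [NIPS'17] found experimentally that two classic arithmetic schemes are unreliable in this role, and recommended mixed tabulation. This leaves open whether a better arithmetic formula could give the same guarantees in constant time.

We prove that it cannot. We consider all hash functions built from addition, subtraction, multiplication and integer division by key-independent constants, with any word length and any seed distribution. The *cost* counts only divisions and products of key-dependent values. Let $\sigma(t)=2\sqrt{\lg t}+\frac12\lg\lg t$. FH with failure probability $\delta$ and target dimension polylogarithmic in $1/\delta$ needs cost $\sigma(\lg(1/\delta))-O(1)$, even for vectors with polylogarithmically small entries. OPH with $k$ bins and exponentially small error probability needs cost $\sigma(k)-O(1)$.

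For LSH based on OPH we construct one data set that defeats every seed. It has one near set and $N$ far sets, all of size $\Theta(\log N)$. Below cost $\sigma(\lg N)-O(1)$, every bucket containing the query and the near set also contains $N^{1-o(1)}$ far sets. This is tight up to the additive constant: for sets of this size and similarity thresholds $4/5$ and $1/5$, cost $\sigma(\lg N)+O(1)$ lets a query succeed after inspecting $O(N^{0.42})$ sets. The matching construction uses long integers.

## 1 Introduction

Many algorithms for high-dimensional data begin by replacing each object with a short random sketch. Feature hashing [19] does this for vectors. One permutation hashing [13, 18] does it for sets, and its sketches serve as bucket names in LSH [11]. These methods are analyzed with truly random hashing, but an implementation has to choose a *basic hash function* that can be stored and evaluated quickly.

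Dahlgaard, Knudsen and Thorup [7] studied this choice. In their experiments, multiply-shift and multiply-mod-prime were poorly concentrated in all three applications. MurmurHash3 and mixed tabulation [6] both did well, and mixed tabulation comes with proofs. Later work found the exact trade-off for truly random FH [8] and extended the guarantees of tabulation [2, 10].

The two fast schemes that failed use only arithmetic, while the two that succeeded use XOR. We show that, asymptotically, some operation beyond arithmetic is necessary for constant time.

### 1.1 Importance of understanding arithmetic hash functions

Lower bounds for min-wise hashing have mainly been of two kinds. The first treats one family: linear hashing can be biased by a logarithmic factor [3, 17], and so can affine hashing over $\mathbb F_2$ [5]. The second constructs a bad family with a given degree of independence [5, 17]. Neither excludes a formula that, say, multiplies two linear hash values, shifts the result and reduces it modulo a third prime. Counting seeds does not exclude it either, once a word has more than $\lg(1/\delta)$ bits.

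The closest earlier work is outside hashing. Adamczewski and Konieczny [1] proved that a finitely-valued sequence defined by a fixed formula in $+$, $\times$ and $\lfloor\cdot\rfloor$ has only $n^{O(1)}$ distinct blocks of length $n$. For constant cost, our counting bound (Theorem 1) is in essence theirs, as is the idea of treating coefficients as parameters and splitting off their integer parts. We give a short self-contained proof with an explicit exponent, and show that its dependence on the cost is optimal up to a constant number of steps.

Computation with integer division has also been studied for specific functions and languages [12, 14, 16]. If the divisor may depend on the input, every function on a finite domain can be computed in constant time on long integers [15, Corollary 6]. Some restriction on division is therefore needed for any lower bound of our kind.

### 1.2 Our contribution

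We first determine the arithmetic cost of a truly random function on the keys $0,\dots,n-1$. With unrestricted word length it is $\sigma(n)\pm O(1)$. A constant number of steps below this threshold, all programs together have only $2^{o(n)}$ different behaviours on these keys.

This count gives hard inputs for FH and OPH. For any family of constant cost, the worst-case failure probability is at least inverse polynomial in the size of the input, where that size can be as small as a constant times the sketch size. The exponential tail bounds proved for mixed tabulation in [6, 7] are therefore out of reach.

Our main application is LSH with OPH. It is observed in [7] that a biased hash function can worsen the exponent of the query time. We show that, for sets of suitable polylogarithmic size, the exponent becomes $1-o(1)$ for every family of cost at most $\sigma(\lg N)-O(1)$. This holds for all seeds, all sketch sizes and any number of tables. For sets of logarithmic size and thresholds $4/5$ and $1/5$, a constant number of further steps gives exponent below $0.42$.

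The results are asymptotic. They do not contradict the good experimental behaviour of 20-wise PolyHash in [7], and they say nothing about MurmurHash3. Our constructions show that the lower bounds are tight and are not proposed for practical use.

## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$, $\lg=\log_2$ and
$$\sigma(t)=2\sqrt{\lg t}+\tfrac12\lg\lg t .$$
Keys are non-negative integers. Each lower bound uses only a short initial segment of the keys, which we assume lies in the universe.

### 2.1 Similarity estimation

The Jaccard similarity is $J(A,B)=|A\cap B|/|A\cup B|$. In OPH the basic hash function gives each key a *bin* in $[k]$ and an integer *value*. For each bin, the sketch $S(A)$ records the smallest value of a key of $A$ in that bin, or records that there is none. Similarity is estimated by the fraction of bins where two sketches agree.

Densification [18] fills empty bins with values copied from other bins, marked by an offset. Two densified sketches are equal exactly when the original sketches are. We only study equality of whole sketches, so we may ignore densification.

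### 2.2 Feature hashing

Here the basic hash function gives each key $x$ a coordinate $h(x)\in[d']$ and a sign $\operatorname{sgn}(x)\in\{-1,1\}$. A unit vector $v$ is mapped to $v'$, where
$$v'_i=\sum_{x:\,h(x)=i}\operatorname{sgn}(x)v_x .$$
FH *fails* if $\big|\|v'\|_2^2-1\big|\ge\varepsilon$.

### 2.3 Locality-sensitive hashing

As in [7], each table has its own basic hash function and stores a set $B$ in the bucket named $S(B)$. A query $Q$ looks in bucket $S(Q)$ of each table. We want these buckets to contain a set similar to $Q$ and few dissimilar sets.

### 2.4 Arithmetic hashing

An *arithmetic program* starts from the key $z_0=x$ and computes integers $z_1,\dots,z_s$. A *form* is an expression $c+\sum_j c_jz_j$ in the values computed so far, with arbitrary integer constants. Each step is one of the following:

- a *multiplication* $z_i=a\cdot a'$ of two forms;
- a *division* $z_i=\lfloor a/q\rfloor$ of a form by a positive integer constant.

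The outputs are two forms $f$ and $g$, one of which may be unused. They are the bin and value in OPH, and the coordinate and sign in FH. The *cost* is $s$, so additions and multiplications by constants are free. A *family of cost $s$* is any distribution over programs of cost at most $s$. In particular, the constants may depend on the seed in any way.

Reduction modulo a constant takes one division. So does a comparison on a finite universe, since $[a\ge0]=1+\lfloor a/q\rfloor$ for large $q$. Word overflow, fixed shifts and rotations, and masking a contiguous block of bits each cost $O(1)$. Multiply-shift and multiply-mod-prime cost 2, and PolyHash of fixed degree has constant cost. Splitting one hash value into two outputs costs one more division.

The *pattern* of a program on $[n]$ is the list of signs, in $\{-,0,+\}$, of $f(x)-f(y)$ and $g(x)-g(y)$ for all $x,y\in[n]$. Let $P(n,s)$ be the number of patterns of programs of cost at most $s$.

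## 3 Feature Hashing and OPH with Arithmetic Hashing

We start with the counting bound. Theorems 1 and 2 are proved in Appendix A.

**Theorem 1.** *Let $n\ge2$. Programs with at most $\mu$ multiplications and at most $r$ divisions have at most $n^{E(\mu,r)}$ patterns on $[n]$, where*
$$E(\mu,r)=10(\mu+r+1)^4\,2^\mu\binom{2^\mu+r+1}{r+1}.$$
*Moreover, there is an absolute constant $c_0$ such that for all $s\ge1$,*
$$\lg P(n,s)\le 2^{(s-\lg s+c_0)^2/4}\,\lg n .$$

The bound does not depend on the size of the constants. Put $c_1=c_0+2$.

**Corollary 1.** *If $t$ is large enough and $s\le\sigma(t)-c_1$, then $\lg P(n,s)\le t\,2^{-\sqrt{\lg t}}\lg n$. In particular, $P(n,s)=2^{o(t)}$ when $n\le t^{O(1)}$.*

*Proof.* We may take $s=\lfloor\sigma(t)-c_1\rfloor$, which is at least $\sqrt{\lg t}$. Then $s-\lg s+c_0\le2\sqrt{\lg t}-2$, and $(\sqrt{\lg t}-1)^2\le\lg t-\sqrt{\lg t}$. ∎

A constant number of further steps is enough to compute every function.

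**Theorem 2.** *For $n\ge2$, every function $[n]\to\mathbb Z$ is computed by a program of cost at most $\sigma(n)+6$, with no restriction on the length of the integers.*

**Corollary 2.** *The least cost of a family that is truly random from $[n]$ to $\{0,1\}$ is $\sigma(n)\pm O(1)$.*

*Proof.* Theorem 2 gives the upper bound. The $2^n-2$ non-constant functions have distinct patterns, so Corollary 1 with $t=n$ gives the lower bound. ∎

We now turn a likely pattern into a hard input.

**Theorem 3.** *Fix any family of cost $s$, and let $n\ge2$.*

1. *If it is used for FH with target dimension $d'$, there is a vector $v\in\{\pm n^{-1/2}\}^{[n]}$ with*
$$\Pr\big[\|v'\|_2^2\ge n/d'\big]\ge 1/P(n,s).$$
2. *If it is used for OPH with $k$ bins, there are sets $A,B\subseteq[n]$ with $J(A,B)\le k/n$ and*
$$\Pr[S(A)=S(B)]\ge1/P(n,s).$$

*Proof.* Some pattern has probability at least $1/P(n,s)$. Fix it.

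For FH, the pattern determines $\operatorname{sgn}$ on $[n]$ up to a global sign. Let $v_x=\operatorname{sgn}(x)/\sqrt n$. Whenever the pattern occurs, nothing cancels in $v'$. If $n_i$ keys have coordinate $i$, then Cauchy–Schwarz gives $\|v'\|_2^2=\sum_i n_i^2/n\ge n/d'$.

For OPH, the pattern determines which keys share a bin and how their values compare. Let $W$ contain one key of minimum value from each bin that meets $[n]$. Put $W$ in both $A$ and $B$, and divide the other keys of $[n]$ between them. Then $J(A,B)=|W|/n\le k/n$, and the sketches agree whenever the pattern occurs. ∎

**Corollary 3.** *Fix $\varepsilon\in(0,1)$ and $C\ge1$.*

1. *Let $\delta$ be small enough, $t=\lg(1/\delta)$ and $d'\le t^C$. Suppose FH with a family of cost $s$ fails with probability at most $C\delta$ on every unit vector supported on $[\lceil2t^{2C}\rceil]$ with $\|v\|_\infty\le t^{-C}$. Then $s>\sigma(t)-c_1$.*
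2. *Let $k$ be large enough. Suppose OPH with $k$ bins and a family of cost $s$ gives the estimate 1 with probability at most $2^{-k/C}$ on all subsets of $[10k]$ of similarity at most $1/10$. Then $s>\sigma(k)-c_1$.*

*Proof.* Apply Theorem 3 with $n=\lceil2t^{2C}\rceil$ and $n=10k$, respectively. In the first case $n/d'\ge2$, so the event in Theorem 3 is a failure. If $s$ were smaller, Corollary 1 would make the two probabilities at least $2^{-o(t)}$ and $2^{-o(k)}$. ∎

For comparison, take mixed tabulation with alphabet $\Sigma$ and four derived characters, fix $\varepsilon$, and let $\delta=1/|\Sigma|$. By [7, Corollary 1], it achieves failure probability $O(\delta)$ with $d'=O(t)$ whenever $v$ has at most $|\Sigma|/2$ non-zero entries and $\|v\|_\infty$ is at most a small constant times $1/t$. It does so in constant time. Corollary 3 shows that no arithmetic family of constant cost can.

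By Theorem 2, the first bound in Corollary 3 is tight up to a constant factor on universes of size $t^{O(1)}$. The second is tight up to an additive constant on universes of size $O(k)$. We do not claim tightness on larger universes.

## 4 Similarity Search with Arithmetic Hashing

The bad events in Theorem 3 are rare for a single input. A large data set, however, has room for a bad input for every pattern. Theorems 4 and 5 are proved in Appendix A.

**Theorem 4.** *For every $\eta\in(0,1/2)$ there is a constant $C$ with the following property. Let $N\ge2$, $n\ge C\lg N$ and $s\ge1$. There are distinct $n$-element sets $Q,A,B_1,\dots,B_N\subseteq[4n]$ with*
$$J(Q,A)\ge1-\eta\qquad\text{and}\qquad J(Q,B_i)\le\eta\ \text{ for all }i,$$
*such that for every program of cost at most $s$, with any number of bins,*
$$S(A)=S(Q)\quad\Longrightarrow\quad\big|\{i:S(B_i)=S(Q)\}\big|\ge\lfloor N/P(4n,s)\rfloor .$$

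Corollary 1 with $t=\lg N$ gives the following.

**Corollary 4.** *If in addition $n\le(\lg N)^{O(1)}$ and $s\le\sigma(\lg N)-c_1$, then every bucket containing $Q$ and $A$ contains $N^{1-o(1)}$ of the sets $B_i$. For constant $s$ it contains $N/(\lg N)^{O(1)}$ of them.*

The quality measure used in [7] is the number of retrieved sets divided by the recall. On this data set it is $N^{1-o(1)}$ however the sketch size and the number of tables are tuned. Changing seeds does not help. Neither does filtering by set size, since all sizes are equal. If $A$ is stored last in its buckets, a scan that stops early misses it.

The corollary extends in two directions.

- **Higher degree.** By Lemma 2 below, $j$-wise PolyHash needs only $\lceil\lg j\rceil$ multiplications and $O(1)$ divisions. By Theorem 1 it has $n^{j^{O(1)}}$ patterns over all primes together. So the $N^{1-o(1)}$ bound holds whenever $j=(\lg N)^{o(1)}$.
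- **Small tables.** By Theorem 2, a lookup in a table with $(\lg N)^{o(1)}$ entries costs $o(\sqrt{\lg\lg N})$. So the bound also holds for constant-cost programs that make a constant number of such lookups.

The next theorem shows that the cost in Corollary 4 cannot be raised by more than a constant. It holds in universes of any size.

**Theorem 5.** *Let $N\ge2$, $n\ge100\lg N$, and let $[u]$ be any universe. There is a family of cost $\sigma(n)+O(1)$, using long integers, with the following property. Let $Q,A,B_1,\dots,B_N\subseteq[u]$ be any $n$-element sets with $J(Q,A)\ge4/5$ and $J(Q,B_i)\le1/5$ for all $i$. Then, with probability $\Omega(N^{-0.42})$, the bucket of $Q$ contains $A$ and none of the $B_i$.*

With $O(N^{0.42})$ independent tables, a query can inspect one set per table and find $A$ with constant probability. For set size $n=\lceil C\lg N\rceil$ with $C$ a large constant, we have $\sigma(n)=\sigma(\lg N)+O(1)$. For this size and thresholds $4/5$ and $1/5$, the least cost at which LSH with OPH inspects $N^{1-\Omega(1)}$ sets is therefore
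$$2\sqrt{\lg\lg N}+\tfrac12\lg\lg\lg N\pm O(1).$$

## 5 Conclusion

No arithmetic family of constant cost has the exponential concentration that mixed tabulation gives for FH and OPH. In LSH with OPH, all such families fail together on one data set. For sets of logarithmic size, and with unrestricted word length, we found the cost of avoiding this failure up to an additive constant.

Two questions remain open. First, for FH and OPH on large universes our lower bound has order $\sqrt{\lg\lg(1/\delta)}$, while $O(\log(1/\delta))$-wise PolyHash costs $\lg\lg(1/\delta)+O(1)$ by Lemma 2. We do not know the true cost there. Second, the lower bounds may be much larger for words of realistic length.

## Appendix A: Omitted proofs

### A.1 Counting patterns

We use the standard bound on hyperplane arrangements.

**Lemma 1.** *Any $F$ affine functions on $\mathbb R^M$ take at most $(2F+1)^M$ sign vectors in $\{-,0,+\}^F$.*

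*Proof.* Let $\phi(F,M)$ be the maximum, so $\phi(0,M)=\phi(F,0)=1$. The sign vectors of the first $F-1$ functions define convex cells. A constant last function splits no cell. A non-constant one splits a cell only if its zero hyperplane meets that cell, and then into at most three parts. Hence
$$\phi(F,M)\le\phi(F-1,M)+2\phi(F-1,M-1),$$
and the bound follows by induction. ∎

*Proof of Theorem 1.* We write every value as an integer combination of a few functions with small values. The coefficients may be huge, but we never need to count them.

By adding unused steps, assume there are exactly $\mu$ multiplications and $r$ divisions. Let $s=\mu+r$, and fix which steps are of which kind. There are at most $2^s$ choices. Put
$$D=2^\mu,\qquad M=\binom{D+r+1}{r+1},\qquad H=(nM^r)^D .$$

We define sets $\mathcal M_i$ of monomials in variables $y_0,\dots,y_r$, and numbers $H_i$. Start with $\mathcal M_0=\{1,y_0\}$ and $H_0=n$.

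- If step $i$ is a multiplication, let $\mathcal M_i=\{ww':w,w'\in\mathcal M_{i-1}\}$ and $H_i=H_{i-1}^2$.
- If step $i$ is the $j$th division, let $\mathcal M_i=\mathcal M_{i-1}\cup\{y_j\}$ and $H_i=MH_{i-1}$.

These do not depend on the constants of the program. We have $\mathcal M_{i-1}\subseteq\mathcal M_i$ and $H_i\le H$. All monomials have degree at most $D$, so $|\mathcal M_i|\le M$.

To each program we assign functions $y_j:[n]\to\mathbb Z_{\ge0}$, with $y_0(x)=x$, so that after step $i$:

- (a) every available form equals, on $[n]$, an integer combination of the monomials in $\mathcal M_i$;
- (b) every monomial in $\mathcal M_i$ takes values in $[0,H_i]$ on $[n]$.

Both hold initially, and a multiplication preserves both. Suppose step $i$ is the $j$th division, $z_i=\lfloor a/q\rfloor$. By (a), write $a=\sum_{w\in\mathcal M_{i-1}}c_ww$. Split $c_w/q=k_w+\theta_w$ with $k_w\in\mathbb Z$ and $\theta_w\in[0,1)$. The monomials are integer-valued, so
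$$z_i=\sum_wk_ww+y_j,\qquad\text{where}\quad y_j=\Big\lfloor\sum_w\theta_ww\Big\rfloor .$$
This gives (a), and $0\le y_j\le MH_{i-1}$ gives (b).

Now we count. Fix the functions $y_0,\dots,y_{j-1}$. Then $y_j$ is determined by the signs of
$$\sum_w\theta_ww(x)-\ell\qquad(x\in[n],\ \ell=1,\dots,H).$$
These are $nH$ affine functions of at most $M$ variables $\theta_w$. By Lemma 1 there are at most $(3nH)^M$ possibilities for $y_j$.

Once all $y_j$ are fixed, the differences $f(x)-f(y)$ are $\binom n2$ linear functions of the coefficients of $f$ in (a). By Lemma 1 they take at most $n^{2M}$ sign vectors. The same holds for $g$. So the number of patterns is at most $2^s(3nH)^{rM}n^{4M}$.

Since $M\le(D+1)^{r+1}$, we have $\lg M\le(s+1)^2$. The logarithm of the number of patterns is therefore at most
$$s+rM\big(2+\lg n+D\lg n+rD\lg M\big)+4M\lg n\ \le\ 10(s+1)^4DM\lg n .$$
This proves the first claim.

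For the second, put $R=r+1$ and $s'=s+1=R+\mu$. If $D\le R$, then $\lg M\le2R\le2s'$. Otherwise $M\le(e(D+R)/R)^R\le(8D/R)^R$, and
$$\lg M\le R(\mu-\lg s')+R\lg(s'/R)+3R\le\tfrac14(s'-\lg s')^2+4s'.$$
Here we used $ab\le(a+b)^2/4$ and $\lg y\le y$. In both cases
$$\lg E(\mu,r)\le\tfrac14(s-\lg s)^2+O(s).$$
Summing over the $s+1$ choices of $\mu$ changes only the $O(s)$ term. As $s-\lg s\ge s/3$, that term is absorbed by a large enough $c_0$. ∎

### A.2 Computing every function

The next lemma packs monomials into one integer and takes an inner product by multiplying with a constant. This is a known technique; see [15, Section 2], which attributes it to Bshouty and to Mansour, Schieber and Tiwari. There the monomials come from a key-dependent division. We obtain them by squaring.

**Lemma 2.** *Let the keys range over a finite set, and let $y_1,\dots,y_R$ be available forms. Let $F$ be a rational polynomial of total degree at most $D=2^\mu$ such that $F(y_1,\dots,y_R)$ is an integer for every key. Then $F(y_1,\dots,y_R)$ can be computed with $\mu$ multiplications and three divisions.*

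*Proof.* Write $F=\sum_\alpha F_\alpha y^\alpha$ over exponent vectors with $|\alpha|\le D$. The numbers $e(\alpha)=\sum_i\alpha_i(D+1)^{i-1}$ are distinct and smaller than $e^*=(D+1)^R$. For a formal variable $X$,
$$\Big(1+\sum_iy_iX^{(D+1)^{i-1}}\Big)^D=\sum_\alpha m_\alpha y^\alpha X^{e(\alpha)},$$
where the multinomial coefficients $m_\alpha$ are positive.

Choose an integer $q\ge1$ such that all $qF_\alpha/m_\alpha$ are integers. Multiply the expression above by $\sum_\alpha(qF_\alpha/m_\alpha)X^{e^*-e(\alpha)}$, and call the product $Z=\sum_jb_jX^j$. Then $b_{e^*}=qF(y)$.

Now let $X$ be an even integer so large that $|b_j|<X/4$ for all $j$ and all keys. Computing $Z$ takes $\mu$ squarings and free operations. For every $e\ge1$ we have $\big|\sum_{j<e}b_jX^j\big|<X^e/2$, so
$$Z_e:=\Big\lfloor\frac{Z+X^e/2}{X^e}\Big\rfloor=\sum_{j\ge e}b_jX^{j-e}.$$
Thus $F(y)=(Z_{e^*}-XZ_{e^*+1})/q$, which takes three divisions. ∎

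*Proof of Theorem 2.* Let $R=\lceil\sqrt{\lg n}\,\rceil$ and $B=2^R$, so $B^R\ge n$. The base-$B$ digits of the key are
$$y_i=\lfloor x/B^{i-1}\rfloor-B\lfloor x/B^i\rfloor\qquad(i=1,\dots,R),$$
and computing them takes $R-1$ divisions.

By Lagrange interpolation on the grid $[B]^R$, the given function is a rational polynomial in the digits, of degree less than $B$ in each. Its total degree is at most $2^\mu$ for $\mu=R+\lceil\lg R\rceil$. By Lemma 2 the total cost is at most
$$2R+\lceil\lg R\rceil+2\le\sigma(n)+6. \qquad ∎$$

*Remark.* A single XOR on long integers reduces this cost to $O(1)$, by the parallel comparison used in fusion trees [9]. Let $X$ be a large power of two. The bitwise AND of the form $\sum_{j<n}(X/2+x-j)X^j$ with the constant $\sum_{j<n}(X/2)X^j$ equals $(X/2)\sum_{j\le x}X^j$. It can be obtained from one XOR, because $a\wedge b=(a+b-(a\oplus b))/2$. An inner product with the successive differences of the function, extracted as in Lemma 2, then gives its value at $x$. So Theorem 1 fails if XOR is allowed.

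### A.3 The hard data set

*Proof of Theorem 4.* Put
$$u=4n,\qquad P=P(u,s),\qquad \Delta=\lfloor\eta n/2\rfloor,\qquad\beta=\min\{\eta,1/100\}.$$
For large $C$ we have $\Delta\ge\eta n/4$. We will choose $|Q|=|A|=n$ and $|Q\cap A|=n-\Delta$, so that $J(Q,A)=(n-\Delta)/(n+\Delta)\ge1-\eta$.

There are at least $N$ subsets of $[u]$ of size $n$ disjoint from $Q$. If $P>N$, the conclusion is trivial and any $N$ of them will do. So assume $P\le N$.

A pattern on $[u]$ determines a partition of $[u]$ into non-empty bins. It also orders each bin by value, where we break ties by key. Let $k$ be the number of non-empty bins. Call the pattern *fine* if $k>\beta n$ and *coarse* otherwise. We choose $Q$ and $A$ so that all fine patterns separate them, and then fill the bucket of $Q$ for every coarse pattern.

**Choosing $Q$ and $A$.** Place each key of $[u]$ independently in both sets, in $Q$ only, in $A$ only, or in neither, with probabilities
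$$\frac{n-\Delta}{u},\qquad\frac\Delta u,\qquad\frac\Delta u,\qquad\frac{3n-\Delta}u .$$
Each key is in $Q$ with probability $1/4$, and in neither set with probability at least $1/2$.

Call a fine pattern *handled* if some bin meets $A$ but not $Q$. At least $k/2$ bins have at most $2u/k\le8/\beta$ keys. In such a bin, with probability at least $\gamma=(\eta/16)2^{-8/\beta}$, the first key is in $A$ only and the rest are in neither set. Different bins are independent. So the pattern is unhandled with probability at most $e^{-\gamma\beta n/2}$.

For a coarse pattern, let $Z$ be the set of keys $x$ such that neither $x$ nor any earlier key in its bin is in $Q$. Call the pattern *handled* if $|Z|<n$. If it is unhandled, then $Q$ avoids some union of initial segments of the bins with exactly $n$ keys. Since $k\le n/100$, the number of such unions is at most
$$\binom{n+k}{k}\le(2en/k)^k\le(200e)^{n/100}\le e^{0.07n}.$$
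Each is avoided with probability $(3/4)^n$. So the pattern is unhandled with probability at most $e^{-n/5}$.

Thus, for some $c=c(\eta)>0$, the probability that any pattern is unhandled is at most
$$Ne^{-cn}\le2^{n/C}e^{-cn}.$$

The sizes of the four classes of keys are multinomial with an integer mean vector. That vector is a most likely outcome, and there are at most $(u+1)^3$ outcomes. So the sizes equal their means with probability at least $(4n+1)^{-3}$. Since $n\ge C$, this exceeds $2^{n/C}e^{-cn}$ when $C$ is large. Hence we can fix $Q$ and $A$ with the required sizes and with all patterns handled.

**Choosing the far sets.** Consider a coarse pattern. Let $W$ consist of the first key of $Q$ in each bin that meets $Q$, so $|W|\le\beta n$. Let $Y=[u]\setminus(Q\cup Z)$, so $|Y|\ge2n$.

Every key of $Y$ comes after a key of $W$ in its bin. So for any $Y'\subseteq Y$ with $|Y'|=n-|W|$, the set $B=W\cup Y'$ has $S(B)=S(Q)$ under every program with this pattern. It has size $n$, and
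$$J(Q,B)=\frac{|W|}{2n-|W|}\le\beta\le\eta .$$
There are at least $\binom{2n}{n-|W|}\ge2^{n/2}\ge N$ choices of $Y'$.

Take $\lfloor N/P\rfloor$ such sets for each coarse pattern. This gives at most $N$ distinct sets in all. Pad the collection to $N$ with sets disjoint from $Q$.

Finally, suppose a program of cost at most $s$ gives $S(A)=S(Q)$. Its pattern cannot be fine, since all fine patterns are handled. So it is coarse, and the $\lfloor N/P\rfloor$ sets chosen for it have the same sketch as $Q$. ∎

### A.4 The matching family

*Proof of Theorem 5.* Use $k=\lceil\lg N\rceil+1$ bins, so $k\le n/25$. Let $m=800n$, and let $p\ge\max\{u,m\}$ be prime. Map keys to $m$ *cells* by
$$\varphi(x)=((ax+b)\bmod p)\bmod m,$$
with uniformly random $a\in[p]\setminus\{0\}$ and $b\in[p]$. Two distinct keys share a cell with probability at most $1/m$ [4].

Independently, give each cell a uniformly random bin, and choose a uniformly random permutation $\pi$ of $[m]$. A key $x$ gets the bin of its cell and the value $u\,\pi(\varphi(x))+x$. Note that the value determines the key.

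By Theorem 2, the map from a cell to its bin and rank, packed into one integer, costs at most $\sigma(m)+6$. Computing $\varphi$ and unpacking take three more divisions. The total is $\sigma(n)+O(1)$.

Let $U=Q\cup A$, so $n\le|U|\le2n$. The expected number of keys of $U$ that share a cell with another key of $U$ is at most $|U|^2/m\le n/200$. With probability at least $1/2$ there are at most $n/100$ such keys. Fix $\varphi$ with this property.

Given a set of cells, call one of them a *winner* if it has the smallest rank $\pi$ among those in its bin. There are at most $k$ winners. By symmetry, conditioned on their number, they form a uniformly random subset of the given cells.

**The near set.** Consider the cells that meet $U$. There are at most $|U|$ of them. Call a cell *clean* if it contains exactly one key of $U$ and that key is in $Q\cap A$. At least $0.8|U|-n/100\ge0.79|U|$ cells are clean. If all winners are clean, then $S(A)=S(Q)$. This has probability at least
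$$(0.79-k/n)^k\ge(3/4)^k .$$

**The far sets.** Fix $B=B_i$. From $J(Q,B)\le1/5$ we get $|Q\cap B|\le n/3$. Consider the $\ell\ge0.99n$ cells that meet $Q$. At most a $0.34$ fraction of them meet $Q\cap B$.

Since values determine keys, $S(B)=S(Q)$ requires every winner among these cells to meet $Q\cap B$. Let $w$ be the number of winners, and let $I_j$ indicate that bin $j$ receives none of the $\ell$ cells. Then
$$\Pr[S(B)=S(Q)]\le\mathrm E[0.34^w]\le\mathrm E\prod_{j\in[k]}(0.34+I_j)=\sum_{j=0}^k\binom kj0.34^{k-j}\Big(1-\frac jk\Big)^\ell .$$
The last sum is at most $(0.34+e^{-\ell/k})^k\le(3/8)^k$.

As $2^k\ge2N$, the probability that some $B_i$ has the sketch of $Q$ is at most $N(3/8)^k\le\frac12(3/4)^k$. Including the choice of $\varphi$, the bucket of $Q$ contains $A$ and no $B_i$ with probability at least
$$\tfrac14(3/4)^k=\Omega\big(N^{-\lg(4/3)}\big),$$
and $\lg(4/3)<0.42$. ∎
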